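# A Square-Root Law for Adaptive Conjoint Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many paired comparisons are needed to predict all but a fraction $\varepsilon$ of a respondent's holdout pairs. Products have $N$ binary aspects, and both questions and holdouts come from a given market. The respondent may have any additive preference order, compensatory or lexicographic. We assume no prior, no margin, and no bound on the ratios of partworths.

When answers are error-free, a polynomial-time adaptive method needs $\tilde O(N/\sqrt\varepsilon)$ questions in every market. For $N\ge 3\log_2(1/\varepsilon)$ this is optimal in the worst case up to logarithms, and fixed questionnaires can need nearly $N/\varepsilon$. When features are independent and no level is rare, $\tilde O(N+1/\sqrt\varepsilon)$ questions suffice, again in polynomial time. This is optimal up to logarithms for full factorials with enough features of three or more levels.

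Finally, we allow arbitrary choice probabilities, including persistent and intransitive mistakes, given a bound $\eta$ on the error of the best additive order. Up to logarithms and a factor of $N^2$, the worst-case number of questions needed for excess error $\varepsilon$ is $\eta^2/\varepsilon^2+\sqrt{\eta+\varepsilon}/\varepsilon$. This last result bounds questions but not computation.

**Keywords:** Conjoint analysis, Adaptive questioning, Pruning, Lexicography, Active learning

## 1. Adaptive Questions and Holdout Accuracy

The SmartPhones studied by Yee, Dahan, Hauser and Orlin (2005) have seven features. These yield 1,024 profiles and more than half a million pairs. An analyst must predict how a consumer orders those pairs after asking about very few of them.

One way to shorten the task is *pruning*. Yee et al. use linear programs to remove any option that no additive partworths could make the respondent's next choice. Their respondents saw 32% fewer choice sets, but the holdout accuracy of the lexicographic model fell from 83% to 69%. They call for more research, because adaptive questionnaires generally rely on an additive model.

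Their experiment raises three issues. How much can adaptivity save if the respondent may be compensatory, lexicographic, or anything in between? How does the burden grow with the number of aspects? And does any saving survive when answers are inconsistent?

The answers, collected in Table 1, share a square root: adaptivity reduces the worst-case cost of accuracy from $1/\varepsilon$ to $1/\sqrt\varepsilon$, and no further. The notation $\tilde O$ hides powers of $\log(N/\varepsilon)$. It hides no dependence on the partworths or on the number of products.

**Table 1. Paired Comparisons Needed for Holdout Error $\varepsilon$**

| Setting | Sufficient | Necessary |
|---|---|---|
| Any market, fixed questions | $\tilde O(N/\varepsilon)$, classical | $\Omega\big(\frac{N}{\varepsilon\log(1/\varepsilon)}\big)$ |
| Any market, adaptive | $\tilde O(N/\sqrt\varepsilon)$ | $\Omega\big(\frac{N}{\sqrt\varepsilon\log(1/\varepsilon)}\big)$ |
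| Independent features, no rare levels, adaptive | $\tilde O(N+1/\sqrt\varepsilon)$ | $\Omega(N+1/\sqrt\varepsilon)$ |
| Any market, response error $\eta$, adaptive | $\tilde O\big(\frac{N\eta^2}{\varepsilon^2}+\frac{N^2\sqrt{\eta+\varepsilon}}{\varepsilon}\big)$ | $\Omega\big(\frac{\eta^2}{\varepsilon^2}+\frac{\sqrt{\eta+\varepsilon}}{\varepsilon}\big)$ |

*Rows 1–3 assume error-free answers. In row 4, $\varepsilon$ is excess error and $\eta\le1/4$. Lower bounds are for small $\varepsilon$. In rows 1, 2 and 4 they hold in some market whenever $N\ge3\log_2(1/\varepsilon)$. In row 3 the bound holds in every full factorial with boundedly many levels per feature and at least $\log_3(1/\varepsilon)$ features of three or more levels.*

Sections 2 and 3 review earlier work and define the task. Sections 4, 5 and 6 treat general markets, independent features, and response errors. We then discuss implications and open questions. All proofs are in the appendix.

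## 2. Brief Review of Adaptive Preference Measurement

### Conjoint Methods

Polyhedral methods choose questions to shrink the set of feasible partworths (Toubia, Hauser and Simester 2004). Recent guarantees for active questioning concern recovery of the partworths (Ge, Juba and Vorobeychik 2024; Wei, Liu and Xu 2026). With discrete aspects, however, the question that would bisect the feasible set may not exist.

Fishburn, Pekeč and Reeds (2002) study the comparisons needed to determine an additive order on subsets exactly. The number can be exponential in $N$ (Chevyrev, Searles and Slinko 2013). These results do not give the cost of approximate prediction.

### Active Ranking

Jamieson and Nowak (2011) rank $M$ objects in $N$ dimensions by asking only unsettled comparisons. They need $O(N\log M)$ questions on average over a uniformly random feasible ranking, and they show that the worst case can need $M-1$. Ailon, Begleiter and Ezra (2014) allow adversarial errors in general rankings, at a cost roughly proportional to $M$. In conjoint analysis $M$ can be exponential in $N$. To our knowledge, the best earlier bound that holds for all markets and additive respondents, and is free of $M$, is the $\tilde O(N/\varepsilon)$ obtained from random pairs.

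The closest technical antecedent is Kane, Lovett, Moran and Zhang (2017). They use comparisons to decide quickly which discrete points lie above one threshold. Our Lemma 1 and the inner loop of Algorithm 1 are theirs. Kane, Lovett and Moran (2019) obtain strong bounds for sorting sums, but they compare one *difference* with another, which a choice between two products cannot generally do.

### Other Tools

Section 5 borrows the use of sets with well-separated subset sums from inverse Littlewood–Offord theory (Tao and Vu 2009; Nguyen and Vu 2011). It learns from counterexamples with the ellipsoid method, as in Maass and Turán (1994). Section 6 uses disagreement-based sampling (Balcan, Beygelzimer and Langford 2006; Hanneke 2007) and Hanneke's (2025) idea of isolating a small noisy region.

## 3. The Respondent's Task

A *profile* is a vector in $\{0,1\}^N$. A *market* is a list of $M$ items, each with a profile. Profiles may repeat, so any rational frequencies can be represented.

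An *additive order* ranks items by $w\cdot x$, where the partworths $w\in\mathbb R^N$ give distinct utilities to distinct profiles in the market. Items with the same profile are ranked by list position in every additive order. Lexicographic orders are additive orders with rapidly decreasing partworths.

A *question* shows two items from the market and asks which is preferred. Until Section 6, answers follow an unknown additive order.

Each unordered pair of distinct items has mass $2/M^2$, its probability under two independent draws. We write $m(R)$ for the mass of a set $R$ of pairs. A *prediction rule* names a winner in each pair. The *distance* between two rules is the mass of the pairs on which they differ. A rule's *error* is its distance from the respondent's order. This is the violated-pairs metric of Yee et al., applied to the whole market.

A method *achieves error $\varepsilon$* in a market if, for every respondent, its error is at most $\varepsilon$ with probability at least $2/3$. Throughout, $0<\varepsilon\le1/4$. Our lower bounds allow arbitrary prediction rules and unlimited computation.

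## 4. Pruning in an Arbitrary Market

A pair is *settled* if all additive orders consistent with the answers so far agree on it. Linear programming decides whether a pair is settled. For later use, we allow profiles to be integer vectors with entries in $[-B,B]$. Let $D$ be the least positive integer with $2^{D-1}>(4BD+1)^N$. Then $D=O(N\log(2NB))$.

**Lemma 1** (Kane et al. 2017). *Let $x_1,\dots,x_D$ be distinct items in increasing, or in decreasing, order under an additive order $\pi$. For some $j\ge2$, every additive order that agrees with $\pi$ on $x_1,\dots,x_{j-1}$ also agrees with it on the pair $\{x_1,x_j\}$.*

The lemma makes it cheap to place most of the market above or below one pivot item. With $1/\sqrt\varepsilon$ pivots, the unsettled pairs have mass $O(\sqrt\varepsilon)$. We then need to predict only those pairs, and only to an error rate of order $\sqrt\varepsilon$.

**Algorithm 1** (for pruning around random pivots).

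```
k = ⌈1/√ε⌉; draw k pivots independently from the market
for each pivot p
    repeat ⌈2 log₂ k⌉ times
        U = items whose pair with p is unsettled
        draw 4D distinct items from U at random (all of U if fewer)
        sort these items and p by paired comparisons
R = unsettled pairs
if R is nonempty, ask C·(N/√ε)·log(1/ε) independent random pairs from R
return any additive order consistent with all answers
```

Here $C$ is a sufficiently large constant.

**Proposition 1.** *In every market, Algorithm 1 has error at most $\varepsilon$ with probability at least $0.8$. It asks $(N/\sqrt\varepsilon)\,\mathrm{polylog}(NB/\varepsilon)$ questions and runs in time polynomial in $M$, $N$, $\log B$ and $1/\varepsilon$.*

**Proposition 2.** *Let $\varepsilon\le2^{-10}$ and $N\ge3\log_2(1/\varepsilon)$. There is a market of binary profiles in which achieving error $\varepsilon$ requires $\Omega\big(N/(\sqrt\varepsilon\log(1/\varepsilon))\big)$ questions. If the questions are chosen before any answer is seen, it requires $\Omega\big(N/(\varepsilon\log(1/\varepsilon))\big)$.*

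## 5. Independent Features

Now suppose that the aspects are the levels of features, each feature having at least two levels. Fix a constant $L$. A market is *independent* if the features of a random item are independent and every level has frequency at least $1/L$. A full factorial with at most $L$ levels per feature is an example. Every combination of levels occurs in such a market, so any two profiles may be compared. Constants in this section may depend on $L$.

In these markets the costs of aspects and of accuracy add instead of multiplying. The reason is that almost all aspects can be priced in terms of a very few.

### Ladders and Certificates

Give one base level of each feature partworth zero and drop its coordinate. Divide the other aspects into at most $L-1$ *groups*, each containing at most one aspect per feature. Call a vector *ternary* if its entries lie in $\{-1,0,1\}$. A nonzero ternary vector $z$ on one group is the difference of two profiles. Hence $w\cdot z\ne0$, and one question reveals its sign.

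We would like to replace aspect $j$ by a ternary combination $y_j$ of other aspects. The difficulty is to verify, from ordinal answers alone, that the residual $w_j-w\cdot y_j$ is negligible.

A *ladder of height $s$* is a sequence of ternary vectors $h_1,\dots,h_s$, called rungs, with disjoint supports and
$$w\cdot h_i>\sum_{l<i}w\cdot h_l\qquad(i=1,\dots,s).$$
Its *bottom* is the positive number $w\cdot h_1$. A ladder is thus a list of tradeoffs that the respondent treats lexicographically. We show that all additive respondents, however compensatory, have ladders once there are enough aspects. We also show that a residual below the bottoms of many disjoint ladders is negligible.

Given a tolerance $0<\rho\le1/2$, set
$$t=\lceil\log_2(8N^2)\rceil,\qquad u=\lceil\log_2(4/\rho)\rceil,\qquad s=t+u,\qquad b=3(s+1),$$
$$J=\lceil(Lsb)^2\ln(2/\rho)\rceil,\qquad G=(J+b)(s+1),\qquad K=4Gb^2.$$
All of these are polylogarithmic in $N/\rho$, and $b=O(\log(N/\rho))$.

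A *block* is a set of $K$ aspects from one group. A *certificate* for a block consists of:

1. $J$ ladders of height $s$ on disjoint parts of the block, with at most $b$ nonzero entries in each rung;
2. a *core* of at most $K/(2b)$ aspects of the block;
3. for each aspect $j$ of the block outside the core, a ternary vector $y_j$ on at most $b$ core aspects.

Write $z_j=e_j-y_j$, where $e_j$ is the $j$th unit vector. We require that the support of $z_j$ avoid all the ladders and that $|w\cdot z_j|$ be less than the bottom of each. Every inequality in a certificate is then a sign condition on a ternary vector, so $Js+2KJ$ questions verify it.

**Lemma 2.** *For every additive respondent and every block, a valid certificate can be found deterministically with $\mathrm{poly}(K)$ questions and in time $\mathrm{poly}(N/\rho)$.*

**Lemma 3.** *Suppose all ladders of a valid certificate have bottoms at least $\delta>0$. If $X$ and $Y$ are drawn independently from an independent market, then*
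$$\Pr\big(|w\cdot(X-Y)|\le2N^2\delta\big)\le\rho.$$

### Compressing the Respondent

**Algorithm 2** (for pricing aspects in terms of a few).

```
for each group
    make all of its aspects active
    while at least 2bK of them are active
        divide the active aspects into blocks, leaving fewer than K over
        find a certificate for each block
        for each non-core aspect j of a block
            substitute y_j for e_j, and make j inactive
return the linear map φ that composes all substitutions
```

**Proposition 3.** *In an independent market, Algorithm 2 asks $N\,\mathrm{polylog}(N/\rho)$ questions and runs in time $\mathrm{poly}(N/\rho)$. It maps profiles into $\mathbb Z^d$, where $d\le\mathrm{polylog}(N/\rho)$ and $\|\varphi(x)\|_1\le N^2$. There is $w'\in\mathbb R^d$ such that independent draws $X,Y$ satisfy*
$$\Pr\big(\operatorname{sign}\,w\cdot(X-Y)\ne\operatorname{sign}\,w'\cdot(\varphi(X)-\varphi(Y))\big)\le\rho.$$

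**Corollary 1.** *In an independent market, $\tilde O(N+1/\sqrt\varepsilon)$ questions achieve error $\varepsilon$. Given random draws from the market, the method runs in time $\mathrm{poly}(N/\varepsilon)$ and returns an additive order.*

Both terms are needed.

**Proposition 4.** *Let $\varepsilon$ be sufficiently small in terms of $L$. Consider any full factorial with at most $L$ levels per feature in which at least $\log_3(1/\varepsilon)$ features have three or more levels. Achieving error $\varepsilon$ requires $\Omega(N+1/\sqrt\varepsilon)$ questions.*

## 6. Respondents Who Make Mistakes

Algorithms 1 and 2 trust every answer. To tolerate mistakes, we prune differently. We keep all additive orders near a provisional estimate and ask only about pairs on which they disagree.

For general rankings this saves nothing. Any pair can be reversed by moving one item, which changes only $O(1/M)$ of the mass (see Ailon et al. 2014). Additive orders on discrete profiles are far more rigid.

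**Proposition 5.** *In any market, let $\pi$ be an additive order. Let $R(\pi,r)$ be the set of pairs reversed by at least one additive order within distance $r$ of $\pi$. Then*
$$m(R(\pi,r))\le34D\sqrt r.$$

For binary profiles, Hanneke's disagreement coefficient at scale $r$ is therefore $O(N\log(2N)/\sqrt r)$, whatever the market.

Now give the respondent an arbitrary choice probability for each pair, with independent answers across questions. Probabilities of zero and one are allowed, so mistakes can be persistent and preferences intransitive. A rule's error is now the sum, over pairs, of the pair's mass times the probability that the answer contradicts the rule. Its *excess error* is its error minus that of the best additive order. We are told that the best additive order has error at most $\eta\le1/4$.

**Proposition 6.** *In every market of binary profiles,*
$$\tilde O\Big(\frac{N\eta^2}{\varepsilon^2}+\frac{N^2\sqrt{\eta+\varepsilon}}{\varepsilon}\Big)$$
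*questions suffice to find, with probability at least $2/3$, a prediction rule with excess error at most $\varepsilon$. If $\varepsilon\le2^{-10}$ and $N\ge3\log_2(1/\varepsilon)$, some market requires $\Omega(\eta^2/\varepsilon^2+\sqrt{\eta+\varepsilon}/\varepsilon)$ questions.*

The rule need not be transitive, and we claim no polynomial running time. When $\eta=O(\varepsilon)$ the upper bound is $\tilde O(N^2/\sqrt\varepsilon)$, so the square-root law survives.

## 7. Managerial Implications

These are worst-case, asymptotic results. The logarithmic factors in Section 5 are large, and Algorithm 2 is not a field procedure for a 16-aspect survey. The results do show what a questionnaire can promise.

No adaptive method can promise an error that falls exponentially with the number of questions, at a rate polynomial in $1/N$, for all additive respondents. The obstacle is not an exotic preference. The respondents who force the $1/\sqrt\varepsilon$ term in Proposition 4 are lexicographic by features as soon as one feature, such as price, is held fixed.

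The composition of the market also matters. When features vary independently, the cost of high accuracy is paid essentially once, however many features there are. When questions are confined to a catalog with dependent features, it may have to be paid again for each product family.

## 8. Summary, Conclusions, and Future Research

Under the conditions in Table 1, and up to logarithms:

- adaptivity reduces the worst-case number of comparisons from $N/\varepsilon$ to $N/\sqrt\varepsilon$,
- independent features reduce it to $N+1/\sqrt\varepsilon$,
- both rates are attained in polynomial time, and
- with response errors, the dependence on $\eta$ and $\varepsilon$ is $\eta^2/\varepsilon^2+\sqrt{\eta+\varepsilon}/\varepsilon$.

### Future Directions

We have not determined the exponent of $\varepsilon$ for full factorials in which every feature is binary. Corollary 1 applies there, but Proposition 4 does not. The best dependence on $N$ in Proposition 6 is also open, as is a computationally efficient version. Finally, the lower bounds in Propositions 2 and 6 confine questions to the market. We do not know the best rates when hypothetical profiles may be shown in an arbitrary market.

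## Appendix: Proofs of the Formal Propositions

We use two standard sampling bounds (Li, Long and Srinivasan 2001). Let $R$ be a set of pairs. Consider a family of events of VC dimension $O(N)$, each determined by a pair in $R$ and its answer. Ask independent random pairs from $R$, and estimate the mass $p$ of each event by $\hat p=m(R)\times(\text{observed frequency})$. For $0<\alpha,\zeta<1/2$, each statement below holds with probability $1-\zeta$, simultaneously for all events in the family.

- **(S1)** With $O\big((N\log\frac1\alpha+\log\frac1\zeta)(1+m(R)/\alpha)\big)$ questions, $p/2-\alpha\le\hat p\le2p+\alpha$.
- **(S2)** With $O\big((N+\log\frac1\zeta)(1+m(R)^2/\alpha^2)\big)$ questions, $|\hat p-p|\le\alpha$.

All families used below come from the sign of a linear function of $x-y$, combined with fixed sets. They therefore have VC dimension $O(N)$.

### Proof of Lemma 1

Let $g_i=x_{i+1}-x_i$. The $2^{D-1}$ subset sums of the $g_i$ are integer vectors in $[-2BD,2BD]^N$, so two coincide. Their difference is a nontrivial ternary relation. Let $j-1$ be the largest index that appears in it. Then $g_{j-1}=\sum_{i<j-1}\gamma_ig_i$ with $\gamma_i\in\{-1,0,1\}$, and
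$$x_j-x_1=\sum_{i<j-1}(1+\gamma_i)g_i.$$
In the increasing case, partworths $v$ that agree with $\pi$ on $x_1,\dots,x_{j-1}$ therefore satisfy $v\cdot x_j\ge v\cdot x_1$. Equality means that the two profiles coincide, and then all additive orders agree on the pair. The decreasing case is symmetric. ∎

### Proof of Proposition 1

Consider one pass of the inner loop. If $|U|\le4D$, the pass empties $U$. Otherwise, adjoin to the sample one more random item of $U$. Call one of these $4D+1$ items *determined* if the order of the others together with $p$ settles its pair with $p$.

By Lemma 1 with $x_1=p$, any $D-1$ items on one side of $p$ include a determined item. So fewer than $2D$ items are undetermined. By symmetry, the adjoined item is undetermined with probability less than $1/2$. Each pass thus at least halves $|U|$ in expectation. At the end, a random item is unsettled against a given pivot with probability at most $1/k^2$.

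Take two independent random items. Their pair is settled if both are settled against all pivots and some pivot lies weakly between them. If no pivot lies weakly between them, they are adjacent among $k+2$ independent draws, with repeated draws ordered at random. Adjacency has probability $2/(k+2)$. Hence
$$\mathbb E\,m(R)\le\frac2{k+2}+\frac{2k}{k^2}\le4\sqrt\varepsilon,$$
and $m(R)\le40\sqrt\varepsilon$ with probability at least $0.9$.

On this event apply (S1) with $\alpha=\varepsilon/2$ and $\zeta=0.1$. A consistent order makes no mistake outside $R$ and has $\hat p=0$. Its error is therefore at most $\varepsilon$.

The sorts take $O(k\log k\cdot D\log D)$ questions. All computation consists of sampling and polynomially many linear programs. ∎

### Proof of Proposition 2

**The market.** Let $P=2^k$ be the largest power of two with $16P^2\le1/\varepsilon$. Then $P\ge8$ and $P>1/(8\sqrt\varepsilon)$. Let
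$$n=\lfloor(N-k-1)/(2k)\rfloor=\Omega(N/\log(1/\varepsilon)).$$

There are $2P$ *reference* profiles, which write the numbers $y=0,\dots,2P-1$ in binary on $k+1$ aspects. Each is listed $n$ times. There are also $n$ *families*. Family $i$ has its own $2k$ aspects, one for each value of each of $k$ binary digits. These encode profiles $(i,x)$ for $x=0,\dots,P-1$, each listed twice. Thus $M=4nP$.

**The respondent.** Choose all shifts $t_i$ and *special* values $x_i^*$ independently and uniformly from $\{0,\dots,P-1\}$. Reference $y$ has utility $y$. Profile $(i,x)$ has utility
$$x+t_i+(4k)^{-i}\big(\tfrac12-H(x,x_i^*)\big),$$
where $H$ is Hamming distance. These utilities are additive, since the constant terms can be placed on both aspects of the family's first digit.

Call $y$, or $x+t_i$, the *nominal value*. The remaining term is positive only for the special profile. Its magnitude is at least $(4k)^{-i}/2$ and less than $k(4k)^{-i}\le1/4$. In particular, it exceeds in magnitude the corresponding term of any later family.

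Call a question *close* if it shows distinct profiles with equal nominal values. Reveal the shifts to the analyst. Then only close questions are informative, and their answers depend only on which displayed profiles are special. We may therefore replace each close question by at most two *probes*, each revealing whether one profile is special.

**What success requires.** Say that family $i$ is *solved* if the prediction is correct on all pairs of $(i,x)$ against reference $x+t_i$, for all $x$. A given prediction solves the family for at most one value of $x_i^*$.

For each $x$, these pairs have mass $1/(4nP^2)$. Take the majority prediction over the copies of each pair of profiles. This at most doubles the error, so it suffices to treat rules that predict alike on all copies, at twice the error. To absorb this factor, we show that such rules have error greater than $1/(8P^2)\ge2\varepsilon$ too often. This error is exceeded whenever more than $n/2$ families are unsolved.

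**Counting probes.** Let $T_i$ be the number of probes in family $i$. Fix all randomness except $x_i^*$, and consider the run in which every probe in family $i$ is answered negatively. If the real run solves the family with $T_i\le P/8$, then $x_i^*$ is one of the first $P/8$ profiles probed in that run, or it is that run's final guess. This has probability at most $1/8+1/P\le1/4$.

Suppose the expected number of close questions is at most $nP/256$. Then $\sum_i\mathbb ET_i\le nP/128$, so $\sum_i\Pr(T_i>P/8)\le n/16$. The expected fraction of solved families is at most $5/16$. By Markov's inequality, at least half are solved with probability at most $5/8<2/3$.

Any method therefore needs more than $nP/256$ questions. A question chosen independently of the shifts is close with probability at most $1/P$. A fixed questionnaire therefore needs more than $nP^2/256$. ∎

### Proof of Lemma 2

**A certificate for known partworths.** Let $v\in\mathbb Z^K$ satisfy $v\cdot z\ne0$ for all nonzero ternary $z$. Call a set of aspects *$\delta$-separated* if $|v\cdot z|>\delta$ for every nonzero ternary $z$ supported on it.

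For a given $\delta$, greedily build disjoint $\delta$-separated sets of size $b$, one aspect at a time. The run *succeeds* when it has $G$ sets. It *fails* if its current set $A$, with $|A|<b$, cannot be extended by any unused aspect. The run succeeds at $\delta=1/2$ and fails when $\delta\ge\|v\|_\infty$. By repeated doubling, we find $\delta$ with success at $\delta$ and failure at $2\delta$.

Let the core be all aspects used in these two runs. It has at most $2Gb=K/(2b)$ elements. Let $A$ be the last set of the failed run. For $j$ outside the core, $A$ is $2\delta$-separated and $A\cup\{j\}$ is not. Hence there is a ternary $y_j$ on $A$ with $|v\cdot(e_j-y_j)|\le2\delta$.

Divide the sets of the successful run into $J+b$ bundles of $s+1$ sets. Fewer than $b$ bundles meet $A$, so we can keep $J$ that do not. We construct a ladder in each.

For each set in a bundle, sort its $2^b$ distinct subset sums and record their range. Keep the lower or the upper half of the list, whichever has the smaller range. Repeat down to lists of two elements. This records $b$ positive ranges, each at least twice the next. Each range equals $v\cdot h$ for a ternary $h$ on the set, and the exponents $\lfloor\log_2(v\cdot h)\rfloor$ are distinct.

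Choose one such $h$ from each set so that the chosen exponents differ pairwise by at least two. This is possible because earlier choices exclude at most $3s<b$ exponents. Label the choices $h_0,\dots,h_s$ in increasing order of value. Then $v\cdot h_0>\delta$ and $v\cdot h_{i+1}>2\,v\cdot h_i$. So $h_1,\dots,h_s$ is a ladder with bottom greater than $2\delta$.

This completes a certificate for $v$. The time is $2^{O(b)}$ times a polynomial in $K$ and the bit length of $v$.

**A certificate for the respondent.** Consider the inequalities $v\cdot z\ge1$, one for each ternary $z$ on the block with $w\cdot z>0$. A multiple of $w$ satisfies them. They include a bound on each coordinate, so the feasible polyhedron has a vertex. By Cramer's rule its entries are at most $K!$ in absolute value. Every point of the cube of side $1/K$ centered at this vertex gives every ternary vector the same sign as $w$ does.

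Run the ellipsoid method from the ball of radius $2\sqrt K\,K!$ about the origin. At a rational center $c$ with common denominator $q$, put
$$v=2^Kqc+(1,2,\dots,2^{K-1}).$$
For nonzero ternary $z$ we have $v\cdot z\ne0$, and $c\cdot z>0$ implies $v\cdot z>0$.

Compute a certificate for $v$ and ask its questions. If all answers agree with $v$, the certificate is valid for $w$. Otherwise we obtain a ternary $z$ with $w\cdot z>0>v\cdot z$. Then $c\cdot z\le0$, so $z$ separates the center from the cube.

The cube is never cut away. The ellipsoid method can therefore make only $\mathrm{poly}(K)$ cuts, with centers of $\mathrm{poly}(K)$ bits (Grötschel, Lovász and Schrijver 1988, Chapter 3). Finally, $2^{O(b)}=\mathrm{poly}(N/\rho)$. ∎

### Proof of Lemma 3

Put $\tau=4N^2\delta$. The partial sums of a ladder more than double at each step, so its first $t$ rungs total at least $2^{t-1}\delta\ge\tau$. Consider two distinct subsets of its top $u$ rungs. The highest rung on which they differ exceeds the sum of all lower rungs. Hence the $2^u$ subset sums are pairwise more than $\tau$ apart.

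For a set $S$ of features, let $Z$ and $Z'$ be the utilities that $S$ contributes to $X$ and $Y$. Define
$$f(a)=\Pr(a\le Z<a+\tau),\qquad f^c(a)=f(a-c),\qquad \Lambda(a)=\max(0,1-|a|/\tau).$$
With inner products in $L^2(\mathbb R)$, integration gives
$$\langle f,f^c\rangle=\tau\,\mathbb E\,\Lambda(Z-Z'-c).\tag{A1}$$
Let $Q=\|f\|^2/\tau$. When $S$ is empty, $Q=1$.

Adding a feature with level frequencies $p_l$ and partworths $c_l$ replaces $f$ by $\sum_lp_lf^{c_l}$. Its squared norm is
$$\|f\|^2-\sum_{l<l'}p_lp_{l'}\|f^{c_l}-f^{c_{l'}}\|^2.\tag{A2}$$
So adding features never increases $Q$.

Start with $S$ empty and examine the ladders in turn. Suppose some aspect $j$ in the current ladder has $\|f-f^{w_j}\|>\|f\|/(sb)$. Add its feature to $S$. The feature is new, because the ladders are disjoint and lie in one group. The term of (A2) for $j$ and the base level shows that $Q$ is multiplied by at most $1-(Lsb)^{-2}$. If this happens for all $J$ ladders, then $Q\le\rho/2$.

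Otherwise we reach a ladder all of whose aspects satisfy $\|f-f^{w_j}\|\le\|f\|/(sb)$. Each of its $2^u$ subset sums $c$ is a signed sum of at most $sb$ of these partworths. Translation invariance and the triangle inequality give $\|f-f^c\|\le\|f\|$, that is, $\langle f,f^c\rangle\ge\|f\|^2/2$.

Because these values $c$ are more than $\tau$ apart, $\sum_c\Lambda(a-c)\le1$ for every $a$. Summing (A1) gives $2^uQ/2\le1$. So again $Q\le\rho/2$.

Now add all remaining features. Since $\Lambda\ge1/2$ on $[-\tau/2,\tau/2]$,
$$\Pr\big(|w\cdot(X-Y)|\le\tau/2\big)\le2Q\le\rho.\qquad∎$$

### Proof of Proposition 3

Each certified block deactivates at least $K/2$ aspects, so there are at most $2N/K$ blocks. Lemma 2 gives the bounds on questions and time. Fewer than $2bKL$ aspects remain active. Let $w'$ be their partworths. If no block was processed, $\varphi$ is the identity and we are done.

Otherwise, take the smallest bottom in each certificate, and let $\delta$ be the largest of these numbers. Then every residual satisfies $|w\cdot z_j|<\delta$, and one certificate meets the hypothesis of Lemma 3.

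A pass that starts with $n\ge2bK$ active aspects ends with at most $n/(2b)+K\le n/b$. Thus the number $r$ of passes in any group satisfies $b^r\le N$.

One pass multiplies the $\ell_1$ norm of a coefficient vector by at most $b$. It changes the vector's utility by at most $\delta$ times its norm before the pass. Summing over groups and using $\|x\|_1\le N$, we obtain
$$\|\varphi(x)\|_1\le N^2,\qquad|w\cdot x-w'\cdot\varphi(x)|\le N^2\delta.$$
The two signs in the proposition therefore agree whenever $|w\cdot(X-Y)|>2N^2\delta$. Lemma 3 completes the proof. ∎

### Proof of Corollary 1

Let $M'=\lceil C'N^2/\varepsilon^2\rceil$ for a large constant $C'$. Run Algorithm 2 with $\rho=1/(20M'^2)$, and then draw a pool of $M'$ independent profiles. With probability at least $0.95$, the signs in Proposition 3 agree on all pairs in the pool. Distinct pool profiles then have distinct images, and the respondent's order on the pool is an additive order of these images.

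Run Algorithm 1 on the images, with dimension $d$, bound $B=N^2$ and accuracy $\varepsilon/4$. This takes $\tilde O(1/\sqrt\varepsilon)$ questions and returns partworths $v$. Output the additive order given by $v\cdot\varphi(x)$, with ties broken lexicographically. With conditional probability at least $0.8$, its error on the pool is at most $\varepsilon/4$.

There are $2^{O(N^2)}$ additive orders, since each is determined by a cell of an arrangement of at most $3^N$ hyperplanes. An order with market error above $\varepsilon$ has expected pool error above $\varepsilon/2$. Changing one pool item changes its pool error by at most $2/M'$. By the bounded-differences inequality, its pool error is at most $\varepsilon/4$ with probability at most $\exp(-M'\varepsilon^2/32)$.

For large $C'$, a union bound excludes all such orders with probability at least $0.95$. The total failure probability is at most $0.3$. ∎

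### Proof of Proposition 4

**The term $1/\sqrt\varepsilon$.** Set aside one feature, numbered $0$, with $L_0$ levels. Take other features with $L_1,L_2,\ldots\ge3$ levels until just before their product would exceed $1/(2L\sqrt\varepsilon)$. The hypotheses supply enough of them. If $k$ are taken, then $P=L_1\cdots L_k$ satisfies
$$\frac1{2L^2\sqrt\varepsilon}<P\le\frac1{2L\sqrt\varepsilon}.$$

Number levels from zero. Put $P_i=L_1\cdots L_{i-1}$ and $V(x)=\sum_{i=1}^kx_iP_i$. Then $V$ is a bijection onto $\{0,\dots,P-1\}$.

Let $\theta=\sum_iP_i$. Since $\sum_i(L_i-1)P_i=P-1$, we have $\theta<P/2$. For more than $P/2$ choices of $x$ there is therefore an $x^+$ with $V(x^+)=V(x)+\theta$. Adding $\theta$ increases digit $i$ by one or two modulo $L_i$, depending on the carry. As $L_i\ge3$, the vectors $x$ and $x^+$ differ in *every* digit.

Let $\beta=1/(10k)$. The *base respondent* has utility $V(x)$ on features $1,\dots,k$. On feature $0$, level $0$ is worth zero, level $1$ is worth $\theta+(2k-\frac12)\beta$, and each level $l\ge2$ is worth $2lP$. The remaining features have fixed lexicographic partworths of total range less than $\beta/2$.

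*Variant $x$* adds $\beta$ to the partworth of level $x_i^+$ and subtracts $\beta$ from that of level $x_i$, for each $i=1,\dots,k$.

The terms involving $\beta$ and the remaining features contribute less than one to any utility difference. So a variant can differ from the base respondent only on pairs whose first $k+1$ features are $(1,y)$ and $(0,y^+)$ for some $y$. On these features, the base respondent favors $(1,y)$ by $(2k-\frac12)\beta$. Variant $x$ moves the difference toward $(0,y^+)$ by $2k\beta$ if $y=x$, and by at most $(2k-1)\beta$ otherwise.

Hence variant $x$ reverses exactly the set $W_x$ of pairs of the form $(1,x)$ against $(0,x^+)$. These sets are disjoint, and $m(W_x)=2/(L_0P)^2>2\varepsilon$.

No rule is within $\varepsilon$ of both the base respondent and variant $x$. Runs on the two respondents coincide until a pair in $W_x$ is asked. A successful method must therefore ask the base respondent such a pair with probability at least $1/3$. Summing over $x$ gives at least $P/6$ questions.

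**The term $N$.** There are $n\ge N/L$ features, and $n$ is large because $\varepsilon$ is small. Random choice gives $2^{\Omega(n)}$ vectors in $\{-1,1\}^n$ with pairwise Hamming distances in $[n/4,3n/4]$. Use each as the partworths of level $1$ of the features. Give other levels partworth zero, and break ties by a tiny perturbation.

For two such respondents, the unperturbed utility differences on a random pair are $Z_1+Z_2$ and $Z_1-Z_2$. Here $Z_1$ and $Z_2$ are independent. Each is a sum of between $n/4$ and $3n/4$ independent symmetric terms in $\{-1,0,1\}$, each of variance at least $1/L$.

By the Berry–Esseen theorem, $|Z_2|>|Z_1|$ with probability at least some $c(L)>0$. On that event the respondents disagree. For $\varepsilon<c(L)/2$, a rule is accurate for at most one of them. A method with $q$ binary answers then succeeds on a random one with probability at most $2^{q-\Omega(n)}$. Hence $q=\Omega(N)$. ∎

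### Proof of Proposition 5

Number the items $1,\dots,M$ in increasing order of $\pi$, and let $\sigma(x)$ be the position of $x$ under $\sigma$. Let $\mathcal B$ be the set of additive orders within distance $r$ of $\pi$. Each reverses at most $I=rM^2/2$ pairs. If $I<1$ there is nothing to prove, so assume $I\ge1$.

**Few items can cross a given cut.** For $1\le c<M$, let
$$U_c=\{x>c:\ \sigma(x)\le c\text{ for some }\sigma\in\mathcal B\}.$$
Choose a witness $\sigma_x$ for each $x\in U_c$. We claim that $|U_c|\le6D\sqrt I$, and we may assume $|U_c|\ge2D$.

If one order moves $q$ items down across the cut, it moves $q$ items up and so reverses at least $q^2$ pairs. Each single $\sigma\in\mathcal B$ thus moves at most $\sqrt I$ items down.

Draw $2D$ distinct items from $U_c$ in random order. Call one *anchored* if every additive order that agrees with $\pi$ on the others places it above at least one of them. By Lemma 1, any $D$ of the items include an anchored one. So the first item drawn, $x$, is anchored with probability greater than $1/2$.

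If $x$ is anchored, then either $\sigma_x$ reverses a pair of the other items, or it places one of them below $x$ and hence at a position at most $c$. Given $x$, the others form a uniform $(2D-1)$-subset of $U_c\setminus\{x\}$. Put
$$\xi=\frac{(2D-1)\sqrt I}{|U_c|-1}.$$
By union bounds, the two alternatives have probabilities at most $\xi^2$ and $\xi$. Thus $\xi^2+\xi>1/2$, which forces $\xi>1/3$. It follows that $|U_c|<1+3(2D-1)\sqrt I\le6D\sqrt I$.

**From cuts to pairs.** Let $\mathrm{down}(x)=\max_{\sigma\in\mathcal B}(x-\sigma(x))$ and $\mathrm{up}(x)=\max_{\sigma\in\mathcal B}(\sigma(x)-x)$. Then
$$\sum_x\mathrm{down}(x)=\sum_c|U_c|\le6DM\sqrt I.$$
The decreasing case of Lemma 1 gives the same bound for $\sum_x\mathrm{up}(x)$.

If some $\sigma\in\mathcal B$ reverses $y<x$, then $x-y<\mathrm{down}(x)+\mathrm{up}(y)$. So $x-y<2\,\mathrm{down}(x)$ or $x-y<2\,\mathrm{up}(y)$. At most $24DM\sqrt I$ pairs qualify. Their mass is at most $48D\sqrt{r/2}\le34D\sqrt r$. ∎

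### Proof of Proposition 6

Let $\pi^*$ be a best additive order, and put $\bar\eta=\eta+\varepsilon$. We use the sampling bounds $O(\log(1/\varepsilon))$ times, with fresh questions each time. Choose $\zeta$ so that all uses succeed with probability at least $2/3$, and assume that they do.

**Step 1: a provisional order.** We maintain an additive order $\hat\pi$ within distance $r$ of $\pi^*$, starting with any order and $r=1$.

While $r>20\bar\eta$, apply (S1) on $R(\hat\pi,r)$ with $\alpha=r/16$ to estimate each additive order's error on this set. Among orders within distance $r$ of $\hat\pi$, let $\sigma$ have the least estimate. Comparison with $\pi^*$ shows that the error of $\sigma$ on the set is at most $4\eta+4\alpha$.

The orders $\sigma$ and $\pi^*$ agree outside the set, and wherever they disagree one of them is wrong. Their distance is thus at most $5\eta+r/4\le r/2$. Replace $\hat\pi$ by $\sigma$ and halve $r$.

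By Proposition 5, this step takes $\tilde O(ND/\sqrt{\bar\eta})$ questions. At its end, $\hat\pi$ has error at most $21\bar\eta$. It agrees with $\pi^*$ outside the known set $R=R(\hat\pi,r)$, and $m(R)=O(D\sqrt{\bar\eta})$.

**Step 2: isolating the noisy pairs.** Steps 2 and 3 give a direct proof, with extra logarithms, of the form of Hanneke's (2025) bound that we need.

For a set $A$ of pairs, let $\nu(A)$ be the error of $\hat\pi$ on $A$. Set $\Delta_0=\varnothing$ and $T=\lceil16\ln(1/\varepsilon)\rceil$. For $i=0,\dots,T-1$, use (S1) on $R$ with $\alpha=\varepsilon$ to obtain estimates $\hat\nu(A)$ for all sets
$$A=\{\text{pairs in }R\setminus\Delta_i\text{ on which }\sigma\ne\hat\pi\},\qquad\sigma\text{ additive}.$$
Choose a function $f$ from pairs to $[0,1]$ with
$$\int f\,dm\le21\bar\eta,\qquad\int_Af\,dm\ge\frac{\hat\nu(A)-\varepsilon}2\quad\text{for all these }A.$$
Such a function exists, because the true probability of contradicting $\hat\pi$ is one. By (S1), any such $f$ satisfies $\int_Af\,dm\ge\nu(A)/4-\varepsilon$. Put $\Delta_{i+1}=\Delta_i\cup\{f\ge1/16\}$. Markov's inequality gives $m(\Delta_T)=O(\bar\eta T)$.

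Let $g_{\sigma,i}$ be the rule that follows $\sigma$ on $\Delta_i$ and $\hat\pi$ elsewhere. Let $A_i$ be the set of pairs outside $\Delta_i$ on which $\pi^*\ne\hat\pi$. The excess error of $g_{\pi^*,i}$ is
$$2\nu(A_i)-m(A_i)\le m(A_i).$$
If this excess is positive and $i<T$, then the function $f$ of round $i$ satisfies
$$\frac{m(A_i)}8-\varepsilon\le\int_{A_i}f\,dm\le m(A_i\setminus A_{i+1})+\frac{m(A_i)}{16}.$$
Hence $m(A_{i+1})\le\frac{15}{16}m(A_i)+\varepsilon$. Either some $g_{\pi^*,i}$ has nonpositive excess error, or $m(A_T)\le17\varepsilon$. In both cases some $g_{\pi^*,i}$ with $i\le T$ has excess error at most $17\varepsilon$.

This step takes $\tilde O(ND\sqrt{\bar\eta}/\varepsilon)$ questions, which also covers Step 1.

**Step 3: selection.** All rules $g_{\sigma,i}$ agree outside $\Delta_T$. Apply (S2) on $\Delta_T$ with $\alpha=\varepsilon$, for each $i\le T$. Return the rule with the least estimated error there. This takes $\tilde O(N\bar\eta^2/\varepsilon^2)$ questions and gives excess error at most $19\varepsilon$. Rescaling $\varepsilon$ and using $D=\tilde O(N)$ proves the upper bound.

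**The lower bound.** If $\eta\le64\varepsilon$, the claimed bound is $O(1/\sqrt\varepsilon)$ and follows from Proposition 2. Otherwise we give one market for each term. In both, pairs with identical profiles are answered by list position.

*The term $\sqrt\eta/\varepsilon$.* Choose a rational $a\in[\sqrt\eta/2,\sqrt\eta]$, and let $P=2^k$ be the largest power of two with $a/P>2\varepsilon$. Then $P\ge a/(4\varepsilon)$ and $2k\le N$. The zero profile has market share $1-a$. The rest is shared equally by $P$ profiles, encoded like one family in Proposition 2.

Pairs of distinct nonzero profiles are answered by a fair coin. The base respondent prefers the zero profile to all others. Variant $x$ differs only in preferring $x$ to the zero profile.

A constant negative utility on the nonzero profiles, or the utility $\frac12-H(\cdot,x)$, reproduces the answers involving the zero profile. After a small perturbation, each gives an optimal additive order, with error at most $a^2/2\le\eta$.

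The pairs of $x$ against zero have mass $2(1-a)a/P>2\varepsilon$. So no rule has excess error at most $\varepsilon$ for both the base respondent and variant $x$. As in Proposition 4, at least $P/3=\Omega(\sqrt\eta/\varepsilon)$ questions are needed.

*The term $\eta^2/\varepsilon^2$.* We use the coin argument of Kääriäinen (2006). Take two profiles whose cross pairs have mass $\mu\in[\eta,2\eta]$. The first is chosen with probability $\frac12+2\varepsilon/\mu$ or $\frac12-2\varepsilon/\mu$. In either case the best additive order has error at most $\mu/2\le\eta$.

The excess errors of any rule in the two cases sum to at least $4\varepsilon$. A successful method must therefore distinguish the two coins, which takes $\Omega(\mu^2/\varepsilon^2)$ answers.

The larger of the two terms is at least half their sum. ∎
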